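# Necessary and sufficient conditions in the generalized-means estimation of the Weibull tail coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Henriques-Rodrigues, Caeiro and Gomes estimate the Weibull tail coefficient (WTC) through the power mean of exponent $p$ of the log-excesses, and give an asymptotic normal representation under a second-order condition. For every $p>0$, and also for the mean-of-order-$q$ estimators, we determine exactly which distributions admit this representation. No assumption is made beforehand on the tail, and discrete models are allowed. One local condition on the quantile function, which does not involve $p$ or $q$, characterizes consistency, the rate of convergence and asymptotic normality, even along a single regular sequence of thresholds. It is weaker than the uniform second-order condition used in earlier proofs. The usual pointwise condition is not sufficient, and we find the exact range of thresholds on which it guarantees normality. For $-1<p<0$ we derive the limit laws, which are stable when $p<-1/2$, and show that the characterization fails in both directions.

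**Keywords:** Converse theorems, Generalized means, Log-excesses, Semi-parametric estimation, Stable laws, Weibull tail coefficient.

## 1. Introduction and scope of the article

Consider *independent, identically distributed* (IID) *random variables* (RV's) $X_1,\dots,X_n$, with *order statistics* (OS's) $X_{1:n}\le\dots\le X_{n:n}$ and a *cumulative distribution function* (CDF) $F$ such that $F(0)<1$. Write $H=-\ln(1-F)$, and let $H^\leftarrow$ be its generalized inverse. Given $\theta>0$, define $L$ and $\phi$ for $t>H(0)$ by
$$H^\leftarrow(t)=t^\theta L(t),\qquad \phi(t)=\ln H^\leftarrow(t).$$
Let $\mathcal{RV}_\beta$ be the class of regularly varying functions of index $\beta$ (Bingham *et al.* [1]). When $L\in\mathcal{RV}_0$, the tail is of Weibull type and $\theta$ is the *Weibull tail coefficient* (WTC).

We call a bounded measurable function $B$ a *rate function* if $B(t)\to0$ and either $B\equiv0$, or $B$ has constant sign and $|B|\in\mathcal{RV}_\beta$ for some $\beta\le0$. The usual *second-order condition* (SOC) requires that, for a non-zero rate function $B$ and each $x>1$,
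$$\ln L(tx)-\ln L(t)\sim B(t)\int_1^xu^{\beta-1}du,\qquad t\to\infty. \tag{1}$$
We speak of the *uniform* SOC when the ratio of the two sides tends to one uniformly in $x\in(1,A]$, for each $A>1$. This is a much stronger requirement. It makes $\phi$ eventually locally Lipschitz and strictly increasing, so the tail has neither atoms nor gaps.

Estimation is based on the top $k+1$ OS's, where $k=k_n$ is *intermediate*: $k\to\infty$ and $k/n\to0$. We put $t_n=\ln(n/k)$. We call an intermediate sequence *regular* if
$$0\le k_{n+1}-k_n=O(\sqrt{k_n}).$$
Examples are $\lfloor(\ln n)^a\rfloor$ with $a>0$, and $\lfloor n^a\rfloor$ with $0<a<1$.

### 1.1 The WTC-estimators and earlier results

With the log-excesses $V_{ik}=\ln X_{n-i+1:n}-\ln X_{n-k:n}$, consider the generalized means
$${\rm PM}_p(k)=\Big(\frac1{k\,\Gamma(p+1)}\sum_{i=1}^kV_{ik}^p\Big)^{1/p},\qquad {\rm H}_q(k)=\frac1q\Big\{1-\Big(\frac1k\sum_{i=1}^ke^{qV_{ik}}\Big)^{-1}\Big\},$$
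where $p>-1$ and $p,q\ne0$ (see Gomes and Martins [2] and Brilhante *et al.* [3]). The Hill estimator is ${\rm PM}_1$. The associated WTC-estimators are
$$\widetilde\theta^{\rm GG}_p(k)=t_n{\rm PM}_p(k),\qquad \widehat\theta^{\rm GG}_q(k)=t_n{\rm H}_q(k).$$
The versions $\widetilde\theta^{\rm G}_p$ and $\widehat\theta^{\rm G}_q$ replace $t_n$ by $1/\tau_n$, where $\tau_n=\frac1k\sum_{i=1}^k\ln\ln\frac{n+1}i-\ln\ln\frac{n+1}{k+1}$. With $E$ a standard exponential RV, we also use the exactly normalized version
$$\check\theta_p(k)=\widetilde\theta_p^{\rm GG}(k)\Big(\frac{\Gamma(p+1)}{A_p(t_n)}\Big)^{1/p},\qquad A_p(s)=\mathbb E\big[\{s\ln(1+E/s)\}^p\big].$$

The case $p=1$ was treated by Girard [4] and by Gardes and Girard [5], who introduced this normalization for $p=1$. The estimators $\widehat\theta_q^{\rm GG}$ are due to Caeiro *et al.* [6]. The main result of Henriques-Rodrigues *et al.* [7, Theorem 3] asserts that, under the SOC, for intermediate $k$ and $p>-1$, $p\neq0$,
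$$\widetilde\theta^{\rm GG}_p(k)\stackrel d=\theta+\frac{\theta\sigma_p}{\sqrt k}Z_n+B(t_n)-\frac{\theta(p+1)}{2t_n}+o_{\mathbb P}(r(t_n)). \tag{2}$$
Here and below $Z_n$ is asymptotically standard normal, and
$$\sigma_p^2=\frac1{p^2}\Big(\frac{\Gamma(2p+1)}{\Gamma^2(p+1)}-1\Big),\qquad r(t)=|B(t)|+\frac1t.$$
We have written the remainder in a form that allows the two bias terms to cancel. The proof in [7] uses the uniform SOC, which is assumed explicitly in [5] and in Diebolt *et al.* [8]. All these papers give sufficient conditions only.

We obtain conditions that are necessary and sufficient, among all CDF's with $F(0)<1$. For each $p>0$, Theorem 1 has the following consequences.

* The estimators converge in probability to $\theta$ along a regular sequence if and only if $F$ satisfies the *local first-order condition* (LFOC)
$$t\{\phi(t+x)-\phi(t)\}\to\theta x,\qquad t\to\infty,\quad x>0. \tag{3}$$
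* The representation (2) holds for all intermediate $k$ if and only if
$$\sup_{0\le x\le1}\Big|\,t\ln\frac{L(t+x)}{L(t)}-xB(t)\Big|=o(r(t)). \tag{4}$$
* For a given $F$, one can read off exactly which regular sequences give $\sqrt k(\check\theta_p(k)-\theta)\xrightarrow d\mathcal N(0,\theta^2\sigma_p^2)$.

The closest converse results known to us concern the Hill estimator for heavy tails. Mason [9] showed that its consistency implies regular variation (see also [10, Theorem 3.2.4]). Second-order converses are due to Geluk *et al.* [11], under a von Mises condition, and to Segers [12], for the bias. In those works the population version of the estimator is linear in $\phi$, which is no longer true when $p\ne1$. Direct limit theorems for power means of heavy-tailed samples are in Segers [13] and Kevei *et al.* [14], and we follow [13] in using a general kernel. Our first-order converse relies on the theorem of Lau and Rao [15]. Gu and Lau [16] studied the stability of that theorem under exponentially small errors. Our errors may vanish arbitrarily slowly, and we handle them by a separate argument.

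Section 2 contains the characterization, its corollaries and the case of negative exponents. Section 3 applies the results to particular models, and Section 4 gives some conclusions.

## 2. Asymptotic non-degenerate behaviour

In Subsections 2.1 and 2.2, $\bar\theta(k)$ denotes either $\widetilde\theta^{\rm GG}_p(k)$ with $p>0$, or $\widehat\theta^{\rm GG}_q(k)$, in which case we set $p=1$. Constants $C$ may change from line to line, and inequalities are meant for large $s$, $u$ and $n$.

### 2.1 Notation and auxiliary results

For the two classes respectively, put
$$g(v)=v^p,\quad \Lambda_s(z)=\theta\Big(\frac z{\Gamma(p+1)}\Big)^{1/p};\qquad g(v)=\frac{e^{qv}-1}q,\quad\Lambda_s(z)=\frac{\theta z}{1+q\theta z/s}.$$
Then $\bar\theta(k)=\Lambda_{t_n}((t_n/\theta)^pM_n)$, where $M_n=k^{-1}\sum_ig(V_{ik})$. The rescaled kernel $g_s(y)=(s/\theta)^pg(\theta y/s)$ satisfies
$$g_s(0)=0,\qquad 0<g_s'(y)\le Cy^{p-1}e^{Cy/s},\qquad g_s'(y)\to py^{p-1}\quad(s\to\infty), \tag{5}$$
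with locally uniform convergence on $(0,\infty)$. In both cases $\Lambda_s(\mathbb Eg_s(E))=\theta$. As $s\to\infty$, we have $\Lambda_s(z)\to\theta$ if and only if $z\to\Gamma(p+1)$. If $z,z'\to\Gamma(p+1)$, then
$$\Lambda_s(z)-\Lambda_s(z')=\kappa(z-z')(1+o(1)),\qquad\kappa=\frac\theta{p\,\Gamma(p+1)}. \tag{6}$$

Define
$$f_s(x)=\frac s\theta\{\phi(s+x)-\phi(s)\},\qquad m(s)=\mathbb E\,g_s(f_s(E)).$$
The LFOC says that $f_s(x)\to x$. By monotonicity, this convergence is locally uniform. Summing unit increments of $\phi$ shows that
$$f_s(1)=O(1)\quad\Longrightarrow\quad f_s(x)\le C(1+x)\ \text{ for all }x\ge0. \tag{7}$$

Let $T_n$ be the $(n-k)$-th OS of $n$ standard exponential RV's. Then $\sqrt k(T_n-t_n)\xrightarrow d\mathcal N(0,1)$ [10, Section 2.2]. By Rényi's representation, the log-excesses are distributed, up to order, as $\phi(T_n+E_i)-\phi(T_n)$, where $E_1,\dots,E_k$ are IID standard exponential and independent of $T_n$. Ignoring events of vanishing probability, we therefore have
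$$\bar\theta(k)\stackrel d=\Lambda_{t_n}\big((t_n/T_n)^p\,\widehat m_n\big),\qquad \widehat m_n=\frac1k\sum_{i=1}^kg_{T_n}(f_{T_n}(E_i)), \tag{8}$$
and $t_n/T_n=1+o_{\mathbb P}(k^{-1/2})$.

We compare $F$ with a smooth reference model. Let $b$ be any bounded measurable function tending to zero, and put
$$\phi_b(t)=\int_1^t\frac{\theta+b(u)}u\,du.$$
Define $f_s^b$ and $m_b$ from $\phi_b$ in the same way as $f_s$ and $m$ from $\phi$. Then
$$\frac x{2(1+x)}\le f_s^b(x)\le2x,\qquad f_s^b(x)\to x. \tag{9}$$
The centring associated with $b$ is $\mu_b(s)=\Lambda_s(m_b(s))$, which tends to $\theta$. The distance from $F$ to the reference model is measured by
$$\Omega_b(s)=\sup_{u\ge s,\ 0\le x\le1}\Big|\ln\frac{L(u+x)}{L(u)}-\int_u^{u+x}\frac{b(v)}v\,dv\Big|. \tag{10}$$
The expression between the bars is an increment of $\phi-\phi_b$. For every $b$, the LFOC is equivalent to $s\,\Omega_b(s)\to0$.

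We need the following case of the theorem of Lau and Rao [15]. *If $\nu$ is a $\sigma$-finite measure on $[0,\infty)$ with a positive density, then every continuous non-negative solution of $S(z)=\int S(z+x)\nu(dx)$, $z\ge0$, has the form $S(z)=ce^{-\lambda z}$.*

**Lemma 1.** *If $f_s(1)=O(1)$ and $m(s)\to\Gamma(p+1)$, then the LFOC holds.*

*Proof.* By (7) and Helly's theorem, every sequence tending to infinity has a subsequence along which $f_s$ converges at every point. The limit $f$ is non-decreasing, $f(0)=0$ and $f(x)\le C(1+x)$. It suffices to show that $f(x)=x$.

We have $f_{s+y}(x)=(1+y/s)\{f_s(x+y)-f_s(y)\}$. Hence (5), (7) and dominated convergence give
$$\mathbb E\{f(y+E)-f(y)\}^p=\Gamma(p+1),\qquad y\ge0. \tag{11}$$
The function $f$ is unbounded, since otherwise the left side would tend to zero as $y\to\infty$. Thus $J(z)=\mathbb E(f(E)-z)_+^p$ is continuous and strictly decreasing on $[0,\infty)$, from $\Gamma(p+1)$ to $0$.

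Equation (11) reads $J(f(y))=\Gamma(p+1)e^{-y}$, so $f$ is a homeomorphism of $[0,\infty)$. The function $S(z)=\mathbb P(f(E)>z)=e^{-f^{-1}(z)}$ then satisfies
$$S(z)=\frac{J(z)}{\Gamma(p+1)}=\int_0^\infty S(z+x)\frac{x^{p-1}}{\Gamma(p)}\,dx.$$
By the Lau–Rao theorem and $S(0)=1$, we get $S(z)=e^{-\lambda z}$, and the equation forces $\lambda=1$. Therefore $f(x)=x$. ∎

Let $G_a$ denote a Gamma RV with shape $a$ and unit scale, and let $\gamma_a$ be its density.

**Lemma 2.** *There is a constant $K_p$ with the following property. If $\psi$ is measurable on $[s,\infty)$ and $\Omega=\sup_{u\ge s,\,0\le x\le1}|\psi(u+x)-\psi(u)|$ is finite, then*
$$\Omega\le K_p\,\eta,\qquad\text{where }\ \eta=\sup_{u\ge s}|\mathbb E\psi(u+G_p)-\psi(u)|.$$

*Proof.* Note that $|\psi(u)-\psi(v)|\le(1+|u-v|)\Omega$. Take an integer $j$ with $N=jp>3$, and let $\Psi(u)=\mathbb E\psi(u+G_N)$. Since $G_N$ is a sum of $j$ independent copies of $G_p$,
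$$|\Psi(u)-\psi(u)|\le j\eta,\qquad|\mathbb E\Psi(u+G_p)-\Psi(u)|\le\eta. \tag{12}$$

The density $\gamma_N$ belongs to $C^2(\mathbb R)$, $\int\gamma_N''=0$, and
$$\gamma_N''(y)=\gamma_{N-2}(y)\,\frac{(y-N+1)^2-(N-1)}{(N-1)(N-2)}.$$
As $\mathbb E|G_{N-2}-N|^3=O(N^{3/2})$, we get $\delta_N:=\int(1+|y-N|)|\gamma_N''(y)|\,dy=O(N^{-1/2})$. Differentiating under the integral sign gives
$$|\Psi''(u)|=\Big|\int_0^\infty\{\psi(u+y)-\psi(u+N)\}\gamma_N''(y)\,dy\Big|\le\delta_N\Omega.$$

Taylor's formula in the second inequality of (12) yields $p|\Psi'|\le\eta+\frac12p(p+1)\delta_N\Omega$. Together with the first inequality, this gives
$$\Omega\le2j\eta+\eta/p+\tfrac12(p+1)\delta_N\Omega.$$
Choose $j$, depending only on $p$, such that $(p+1)\delta_N\le1$. We can then take $K_p=4j+2/p$. ∎

**Lemma 3.** *The function $m_b$ is eventually absolutely continuous, with $m_b'(s)=o(1)$. Under the LFOC,*
$$C^{-1}\Omega_b(s)\le\sup_{u\ge s}\frac{|m(u)-m_b(u)|}u\le C\,\Omega_b(s). \tag{13}$$

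*Proof.* For each $x>0$, the map $s\mapsto g(\phi_b(s+x)-\phi_b(s))$ is locally Lipschitz. By Fubini's theorem $m_b$ is absolutely continuous, and almost everywhere
$$m_b'(s)=\frac ps\,m_b(s)+\frac s\theta\,\mathbb E\big[g_s'(f_s^b(E))\{\phi_b'(s+E)-\phi_b'(s)\}\big].$$
Indeed, $s|\phi_b'(s+x)-\phi_b'(s)|\le2\sup_{u\ge s}|b(u)|+\theta x/s$, and $\mathbb E[(1+E)g_s'(f_s^b(E))]$ is bounded by (5) and (9). These bounds also show that $m_b'=o(1)$.

Now assume the LFOC, and let $\psi=\phi-\phi_b$. Then
$$\frac{m(u)-m_b(u)}u=\frac1\theta\int_0^\infty\{\psi(u+x)-\psi(u)\}D_u(x)e^{-x}dx,$$
where $D_u(x)=\int_0^1g_u'\big((1-w)f_u^b(x)+wf_u(x)\big)\,dw$. The integrand defining $D_u$ tends to $px^{p-1}$. By (5), (7) and (9), it is at most
$$C\Big[\Big\{\frac{(1-w)x}{1+x}\Big\}^{p-1}+(1+x)^{p-1}\Big]e^{x/2}.$$
Because $p>0$, dominated convergence gives
$$\int_0^\infty(1+x)^3\,|D_u(x)-px^{p-1}|\,e^{-x}dx\to0. \tag{14}$$

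Since $|\psi(u+x)-\psi(u)|\le(1+x)\Omega_b(u)$, it follows that
$$\frac{m(u)-m_b(u)}u=\frac{\Gamma(p+1)}\theta\{\mathbb E\psi(u+G_p)-\psi(u)\}+o(\Omega_b(u)).$$
This gives the upper bound in (13). By Lemma 2, it also gives
$$\Omega_b(s)\le C\sup_{u\ge s}\frac{|m(u)-m_b(u)|}u+o(\Omega_b(s)).$$
As $\Omega_b(s)$ is finite, the last term can be absorbed into the left side. ∎

The last lemma turns information at the random point $T_n$ into a uniform bound on the window $I_n(c)=[t_n-c/\sqrt k,\ t_n+c/\sqrt k]$.

**Lemma 4.** *Suppose that $h(s')-h(s)\le C(s'-s)$ for $s\le s'\le s+1$, and let $\varepsilon_n\ge k^{-1/2}$. If $h(T_n)=o_{\mathbb P}(\varepsilon_n)$, then $\sup_{I_n(c)}|h|=o(\varepsilon_n)$ for each $c>0$. The same holds with $O_{\mathbb P}$ and $O$.*

*Proof.* Fix $\delta\in(0,1]$. By the asymptotic normality of $T_n$, all subintervals of $I_n(c+1)$ of length $\delta/\sqrt k$ contain $T_n$ with probability bounded away from zero. For large $n$, each of them therefore contains a point where $|h|\le\delta\varepsilon_n$.

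Given $s\in I_n(c)$, choose such points $s_-\le s\le s_+$ within $\delta/\sqrt k$ of $s$. Then
$$h(s_+)-C\delta/\sqrt k\le h(s)\le h(s_-)+C\delta/\sqrt k,$$
so $|h(s)|\le(1+C)\delta\varepsilon_n$. For the second assertion, take $\delta=1$ and replace the bound $\delta\varepsilon_n$ by a large multiple of $\varepsilon_n$. ∎

### 2.2 Characterization of the asymptotic behaviour

The required precision is described by a sequence $\varepsilon_n$ such that
$$k^{-1/2}\le\varepsilon_n\le1,\qquad\varepsilon_j\le C\varepsilon_n(1+t_j/t_n)\quad\text{for }j\ge n. \tag{15}$$
The second condition holds for every non-increasing sequence.

**Theorem 1.** *Let $F$ be any CDF with $F(0)<1$, let $\theta>0$, and let $b$ be a bounded measurable function tending to zero. Let $k$ be regular and let $\varepsilon_n$ satisfy (15). Then*
$$\bar\theta(k)\stackrel d=\mu_b(t_n)+\frac{\theta\sigma_p}{\sqrt k}Z_n+o_{\mathbb P}(\varepsilon_n) \tag{16}$$
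*if and only if*
$$t_n\,\Omega_b(t_n-c/\sqrt k)=o(\varepsilon_n)\quad\text{for every }c>0. \tag{17}$$
*If $\varepsilon_n\to0$, then $\bar\theta(k)-\mu_b(t_n)=O_{\mathbb P}(\varepsilon_n)$ if and only if (17) holds with $O$ in place of $o$.*

*Under the LFOC, (17) implies (16) for every intermediate $k$ and every $\varepsilon_n\in[k^{-1/2},1]$.*

*Proof.* Put $h=m-m_b$.

*Step 1: a decomposition under the LFOC.* By (5) and (7), $g_s(f_s(E))\to E^p$ in $L^2$. Chebyshev's inequality, conditionally on $T_n$, gives
$$\widehat m_n=m(T_n)+\frac1k\sum_{i=1}^k\{E_i^p-\Gamma(p+1)\}+o_{\mathbb P}(k^{-1/2}).$$
By Lemma 3, $m_b(T_n)-m_b(t_n)=o_{\mathbb P}(k^{-1/2})$. Also $\kappa^2{\rm Var}(E^p)=\theta^2\sigma_p^2$. Hence (6) and (8) yield, for any intermediate $k$,
$$\bar\theta(k)-\mu_b(t_n)\stackrel d=\Big\{\kappa h(T_n)+\frac{\theta\sigma_p}{\sqrt k}W_n+o_{\mathbb P}(k^{-1/2})\Big\}(1+o_{\mathbb P}(1)). \tag{18}$$
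Here $W_n$ is the standardized sum of the $E_i^p$. It is asymptotically standard normal and independent of $T_n$.

*Step 2: sufficiency.* Under the LFOC, (13) gives $|h(T_n)|\le Ct_n\Omega_b(t_n-c/\sqrt k)$ on the event $T_n\in I_n(c)$. The limiting probability of this event tends to one as $c\to\infty$. Thus (17) and (18) imply (16), and likewise for the $O$-version.

If $k$ is regular, then for some constant $c_0$,
$$|t_{n+1}-t_n|\le\frac1n+\frac{k_{n+1}-k_n}{k_n}\le\frac{c_0}{\sqrt{k_n}}. \tag{19}$$
Either version of (17) gives $t_n\Omega_b(t_n)\to0$. By (19) and the monotonicity of $\Omega_b$, this implies $s\Omega_b(s)\to0$. So the LFOC need not be assumed when $k$ is regular.

*Step 3: consistency forces the LFOC.* From now on $k$ is regular. Both (16) and the $O_{\mathbb P}$-statement imply $\bar\theta(k)\xrightarrow{\mathbb P}\theta$, that is, $(t_n/\theta)^pM_n\xrightarrow{\mathbb P}\Gamma(p+1)$.

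With probability tending to one, $|T_n-t_n|\le1$ and at least $e^{-6}k$ of the $E_i$ exceed $5$. On that event,
$$M_n\ge e^{-6}g\big(\phi(t_n+4)-\phi(t_n+1)\big).$$
Since $g$ is increasing and $g(v)\sim v^p$ at zero, we get $\phi(t_n+4)-\phi(t_n+1)=O(1/t_n)$. By (19), every large $s$ lies in some $[t_n+1,t_n+2]$. Hence $f_s(1)=O(1)$.

By (5) and (7), the second moment of $g_s(f_s(E))$ is now bounded. So $m$ is bounded and $\widehat m_n-m(T_n)\xrightarrow{\mathbb P}0$. Consequently $m(T_n)\xrightarrow{\mathbb P}\Gamma(p+1)$.

Next, the function
$$e^{-s}(\theta/s)^p\,m(s)=\int_s^\infty g(\phi(u)-\phi(s))e^{-u}du$$
is non-increasing. As $m$ is bounded, this gives
$$m(s')-m(s)\le C(s'-s),\qquad s\le s'\le s+1. \tag{20}$$
Lemma 4, with $\varepsilon_n=1$, shows that $\sup_{I_n(c)}|m-\Gamma(p+1)|\to0$. For $c\ge c_0$, consecutive windows overlap by (19), so
$$\bigcup_{j\ge n}I_j(c)\supset[t_n-c/\sqrt{k_n},\infty). \tag{21}$$
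Therefore $m(s)\to\Gamma(p+1)$, and Lemma 1 gives the LFOC. In particular, (13) and (18) are available.

*Step 4: removal of the Gaussian term.* Assume (16). The numbers $\rho_n=\theta\sigma_p/(\varepsilon_n\sqrt k)$ are bounded. Along any subsequence on which $\rho_n\to\rho$, (16) and (18) give
$$\kappa h(T_n)/\varepsilon_n+\rho_nW_n\xrightarrow d\mathcal N(0,\rho^2).$$
The two summands are independent, and the second has the same limit as the sum. Dividing characteristic functions shows that the first tends to zero in probability. Thus $h(T_n)=o_{\mathbb P}(\varepsilon_n)$. In the $O$-version, (18) directly gives $h(T_n)=O_{\mathbb P}(\varepsilon_n)$.

*Step 5: necessity.* By (20) and $m_b'=o(1)$, Lemma 4 applies to $h$. Fix $c\ge c_0$. Then $\sup_{I_j(c)}|h|\le\delta_j\varepsilon_j$ with $\delta_j\to0$.

By (21), every $u\ge t_n-c/\sqrt{k_n}$ belongs to some $I_j(c)$ with $j\ge n$, and then $u\ge\max(t_n,t_j)/2$. By (15),
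$$\frac{|h(u)|}u\le C\delta_j\varepsilon_n\frac{t_n+t_j}{t_nu}\le\frac{4C\varepsilon_n}{t_n}\sup_{j\ge n}\delta_j.$$
The lower bound in (13) gives (17) for $c\ge c_0$, and hence for all $c$ by monotonicity. The $O$-version follows in the same way, with $\delta_j$ bounded. ∎

Taking $\varepsilon_n=1$ gives the first corollary.

**Corollary 1.** *If $\bar\theta(k)\xrightarrow{\mathbb P}\theta$ for one regular sequence, then the LFOC holds. Conversely, the LFOC implies this convergence for every intermediate sequence.*

We next identify the models for which the representation of [7] is valid.

**Corollary 2.** *For any CDF with $F(0)<1$ and any rate function $B$, the following are equivalent:*

1. *$\bar\theta(k)$ has the representation (2) for every intermediate $k$;*
2. *it has this representation for $k=\lfloor\sqrt n\rfloor$;*
3. *condition (4) holds.*

*Proof.* Apply the uniform convergence theorem [1, Theorem 1.5.2] to $|B(t)|/t$, which has negative index unless $B\equiv0$. Uniformly in $y\ge0$, it gives
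$$|B(s+y)-B(s)|\le o(1)\,|B(s)|\,(1+y). \tag{22}$$
Consequently, uniformly in $x\ge0$,
$$f_s^B(x)=\int_0^x\frac{1+B(s+y)/\theta}{1+y/s}\,dy=x+\frac{xB(s)}\theta-\frac{x^2}{2s}+o(r(s))(1+x)^3.$$
Relation (14) remains true when $f_u(x)$ is replaced by $x$. It yields
$$m_B(s)-\mathbb Eg_s(E)=p\,\Gamma(p+1)\Big\{\frac{B(s)}\theta-\frac{p+1}{2s}\Big\}+o(r(s)).$$
By (6) and $\Lambda_s(\mathbb Eg_s(E))=\theta$,
$$\mu_B(s)=\theta+B(s)-\frac{\theta(p+1)}{2s}+o(r(s)). \tag{23}$$

The function $r(t)/t$ is regularly varying with negative index, so $\sup_{u\ge s}r(u)/u\sim r(s)/s$. With (22), this shows that (4) is equivalent to $s\Omega_B(s)=o(r(s))$.

If this holds, so does the LFOC. Apply the last part of Theorem 1 with $\varepsilon_n=\max\{r(t_n),k^{-1/2}\}$, and absorb any $o_{\mathbb P}(k^{-1/2})$ term into the Gaussian term. This proves statement 1, which contains statement 2.

Under statement 2, the sequence $\varepsilon_n=r(t_n)$ satisfies (15). Theorem 1 and (23) give $t_n\Omega_B(t_n)=o(r(t_n))$, and (19) extends this to all $s$. ∎

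The uniform SOC implies (4), as is seen by replacing $x$ with $1+x/t$ in (1). Section 3 shows that the converse is false, and that the pointwise SOC does not imply (4).

**Corollary 3.** *Let $k$ be regular.*

*(i) Let $B$ be a rate function, with $\sqrt kB(t_n)\to\lambda$ and $\sqrt k/t_n\to\eta$, both finite. Then*
$$\sqrt k\,(\bar\theta(k)-\theta)\xrightarrow d\mathcal N\big(\lambda-\tfrac12\eta\theta(p+1),\ \theta^2\sigma_p^2\big) \tag{24}$$
*if and only if $\sqrt k\,t_n\Omega_B(t_n-c/\sqrt k)\to0$ for every $c>0$.*

*(ii) For $p>0$, and with no restriction on $\sqrt k/t_n$,*
$$\sqrt k\,(\check\theta_p(k)-\theta)\xrightarrow d\mathcal N(0,\theta^2\sigma_p^2) \tag{25}$$
*if and only if $\sqrt k\,t_n\Omega_0(t_n-c/\sqrt k)\to0$ for every $c>0$.*

*Proof.* Take $\varepsilon_n=k^{-1/2}$ in Theorem 1. For (i), use (23). For (ii), note that $m_0=A_p$, so $\check\theta_p(k)=\theta\,\widetilde\theta_p^{\rm GG}(k)/\mu_0(t_n)$. ∎

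We can also say exactly what follows from the SOC alone.

**Corollary 4.** *Fix $\theta$, $B\not\equiv0$ and $k$ as in Corollary 3(i). The limit (24) holds for every $F$ satisfying (1) if and only if $\sqrt k\,t_n|B(t_n)|=O(1)$. In particular, the pointwise SOC never guarantees (24) with $\lambda\ne0$.*

*Proof.* Suppose the sequence is bounded. Then $\beta\le-1$, so $\sup_{u\ge s}|B(u)|\sim|B(s)|$. The difference of the two sides of (1) is $o(B(t))$, uniformly for $1\le x\le2$ [1, Theorem 3.1.16]. Hence $\Omega_B(s)=o(|B(s)|)$, and Corollary 3(i) applies.

Otherwise, choose $n_j$ such that $s_j=t_{n_j}$ and $\ell_j=k_{n_j}^{-1/2}$ satisfy $s_{j+1}>s_j+2$ and $\ell_j=o(s_j|B(s_j)|)$. For large arguments, let $\phi$ equal $\phi_B(s_j)$ on each $[s_j,s_j+\ell_j]$, and $\phi_B$ elsewhere. This function is non-decreasing and left-continuous, so it defines a CDF. Since $\phi-\phi_B=o(B)$, condition (1) holds. However,
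$$\sqrt{k_{n_j}}\,s_j\,\Omega_B(s_j)\ge\frac{s_j}{\ell_j}\{\phi_B(s_j+\ell_j)-\phi_B(s_j)\}\to\theta,$$
so (24) fails. ∎

**Remark 1.** Write $\tau_n=k^{-1}\sum_i\ln(1+x_i/t')$, with $x_i=\ln((k+1)/i)$ and $t'=t_n+O(1/k)$. The averages of $x_i$, $x_i^2$ and $x_i^3$ are $1+O(k^{-1}\ln k)$, $2+o(1)$ and $O(1)$. Hence
$$t_n\tau_n=1-1/t_n+o(1/t_n+k^{-1/2}).$$
Corollaries 1, 2, 3(i) and 4 therefore hold for $\widetilde\theta_p^{\rm G}$ and $\widehat\theta_q^{\rm G}$, with $p-1$ in place of $p+1$ in the bias.

**Remark 2.** Condition (17) involves neither $p$ nor $q$. If one estimator of either class satisfies (16) along a regular sequence, then all of them do, each with its own centring and variance.

### 2.3 Negative exponents

The representation (2) is stated in [7] for $-1<p<0$ as well, but $E^p$ has infinite variance when $p\le-1/2$. The next theorem gives the limit laws over the whole range.

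Its hypothesis holds under the uniform SOC, after replacing $B$ by an equivalent function. Indeed, $\ln L$ is then locally Lipschitz and $t(\ln L)'(t)\sim B(t)$ outside a null set.

**Theorem 2.** *Let $-1<p<0$, and suppose that $\phi-\phi_B$ is eventually constant for a rate function $B$. For every intermediate $k$,*
$$\check\theta_p(k)\stackrel d=\theta+\frac{\theta}{p\,\Gamma(p+1)}\,\frac{Y_n}{d_k}+B(t_n)(1+o_{\mathbb P}(1)),\qquad Y_n\xrightarrow dY,$$
*where $d_k$ and $Y$ are as follows.*

| Exponent | $d_k$ | Law of $Y$ |
|---|---|---|
| $-1/2<p<0$ | $\sqrt k$ | $\mathcal N(0,\Gamma(2p+1)-\Gamma^2(p+1))$ |
| $p=-1/2$ | $\sqrt{k/\ln k}$ | $\mathcal N(0,1)$ |
| $-1<p<-1/2$ | $k^{1+p}$ | stable, with $\mathbb Ee^{-zY}=\exp\{-\Gamma(1+1/p)z^{-1/p}\}$, $z\ge0$ |

*The same holds for $\widetilde\theta^{\rm GG}_p(k)$, with the additional term $-\theta(p+1)(1+o_{\mathbb P}(1))/(2t_n)$.*

*Proof.* The function $R(z)=\{\ln(1+z)/z\}^p$ is Lipschitz on $[0,\infty)$, with $R(0)=1$ and $R'(0)=-p/2$. Since $A_p(s)=\mathbb E[E^pR(E/s)]$,
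$$|A_p(s)-A_p(s')|\le C\Big|\frac1s-\frac1{s'}\Big|,\qquad\frac{A_p(s)}{\Gamma(p+1)}=1-\frac{p(p+1)}{2s}+o\Big(\frac1s\Big). \tag{26}$$
Moreover, $|E^p\{R(E/s)-1\}|\le CE^{p+1}/s$, and $E^{p+1}$ is square integrable. Conditioning on $T_n$ and using Chebyshev's inequality and (26), we find
$$Q_n:=\frac1k\sum_{i=1}^kE_i^pR(E_i/T_n)=A_p(t_n)+\frac1k\sum_{i=1}^k\{E_i^p-\Gamma(p+1)\}+o_{\mathbb P}(k^{-1/2}).$$

The log-excesses equal $(\theta+B_i)\ln(1+E_i/T_n)$, where $B_i$ is a weighted average of $B$ over $[T_n,T_n+E_i]$. We have $\max_i|B_i|\xrightarrow{\mathbb P}0$. By (22), uniformly in $i$,
$$(\theta+B_i)^p=\theta^p\Big[1+\frac p\theta B(T_n)\{1+o_{\mathbb P}(1)(1+E_i)\}\Big].$$
Also $k^{-1}\sum_i(1+E_i)E_i^pR(E_i/T_n)=O_{\mathbb P}(1)$ and $Q_n\xrightarrow{\mathbb P}\Gamma(p+1)$. It follows that
$$\check\theta_p(k)\stackrel d=\frac{t_n}{T_n}\{\theta+B(t_n)(1+o_{\mathbb P}(1))\}\Big(\frac{Q_n}{A_p(t_n)}\Big)^{1/p}.$$

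Finally, $\mathbb P(E^p>y)\sim y^{1/p}$ as $y\to\infty$. The classical limit theorems for IID sums [17, Chapter XVII] give $d_kk^{-1}\sum_i\{E_i^p-\Gamma(p+1)\}\xrightarrow dY$. Expanding the power $1/p$ proves the first assertion, and (26) gives the second. ∎

The restriction to $p>0$ in Theorem 1 cannot be removed, even for consistency.

**Proposition 1.** *Let $-1<p<0$.*

*(i) There is a CDF satisfying the LFOC for which $\mathbb P(V_{kk}=0)\to1$ when $k=\lfloor\sqrt n\rfloor$. With the convention $0^p=\infty$, the estimator $\widetilde\theta_p^{\rm GG}(k)$ then tends to zero in probability.*

*(ii) For every $\theta>0$ there is a CDF that is not of Weibull type, for which $\widetilde\theta_p^{\rm GG}(k)\xrightarrow{\mathbb P}\theta$ along every intermediate sequence.*

*Proof.* (i) Take $X=\lceil E^\theta\rceil$ with $\theta>1$. Then $0\le\ln L(t)\le t^{-\theta}$, so the LFOC holds. The function $\phi$ is a step function, and near $t_n$ the distance between its jumps has order $t_n^{1-\theta}\gg k^{-1/2}$. By asymptotic normality, $T_n$ is farther than $k^{-3/4}$ from every jump, with probability tending to one. Since $\min_iE_i=O_{\mathbb P}(1/k)$, the claim follows.

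(ii) Put $a=-p$, and let $\mathcal E(z)=\sum_{j\ge0}z^j/\Gamma(aj+1)$ be the Mittag-Leffler function. Termwise integration gives the classical identity
$$\int_0^w(w-v)^{-a}\,d\mathcal E(v^a)=\Gamma(1-a)\,\mathcal E(w^a),\qquad w>0.$$
For $0\le y\le1$, set $u(y)=\mathcal E^{-1}(e^{1-y})$, $w(y)=u(y)^{1/a}$ and
$$\zeta_y(x)=\{w(y)-w(y+x)\}^{-a}\,\mathbf 1\{x<1-y\}.$$
Substituting $v=w(y+x)$ in the identity gives $\mathbb E\zeta_y(E)=\Gamma(1-a)$ for all $y<1$.

We have $u(1)=0$, and $u'$ is negative and bounded away from zero. Hence
$$w(y)-w(y+x)\ge u(y)^{1/a-1}\{u(y)-u(y+x)\}\ge C^{-1}(1-y)^{1/a-1}x.$$
For $1<\nu<\min(2,1/a)$, this gives $\mathbb E\zeta_y(E)^\nu\le C(1-y)^{1-\nu}$. The von Bahr–Esseen inequality [18] bounds the $\nu$-th absolute moment of a sum of independent centred RV's by twice the sum of their $\nu$-th absolute moments. Thus
$$\mathbb E\Big|\frac1k\sum_{i=1}^k\zeta_y(E_i)-\Gamma(1-a)\Big|^\nu\le C\{k(1-y)\}^{1-\nu}. \tag{27}$$

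For large integers $j$ and $0<y\le1$, define $\phi(j+y)=j-\theta w(y)/j$. This function is increasing, with jumps of at least $1/2$ at the integers. Since $\phi(t)\sim t$, the corresponding CDF is not of Weibull type.

Write $T_n=j+y$. The terms with $E_i>1-y$ have a log-excess of at least $1/2$, so
$$\frac1k\sum_{i=1}^kV_{ik}^{-a}\stackrel d=\Big(\frac j\theta\Big)^a\frac1k\sum_{i=1}^k\zeta_y(E_i)+O(1).$$
The asymptotic normality of $T_n$ gives $k(1-y)\xrightarrow{\mathbb P}\infty$ and $j/t_n\xrightarrow{\mathbb P}1$. Applying (27) conditionally on $T_n$ completes the proof. ∎

## 3. Properties of the WTC-estimators for particular models

Table 1 applies Corollary 3(ii). Each range is necessary and sufficient among regular sequences, for every $p>0$.

**Table 1.** Exact ranges of validity of the centred normal limit (25).

| Model | $\theta$ | Order of $t\,\Omega_0(t)$ | Range of $k$ |
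|---|---|---|---|
| Weibull | any | $0$ | no restriction |
| Standard Logistic, standard Gumbel | $1$ | $e^{-t}$ | $k=o(n^{2/3})$ |
| Half-Logistic | $1$ | $1/t$ | $k=o(\ln^2n)$ |
| Gamma, shape $\alpha\ne1$ | $1$ | $(\ln t)/t$ | $k=o((\ln n/\ln\ln n)^2)$ |
| Half-Normal | $1/2$ | $(\ln t)/t$ | $k=o((\ln n/\ln\ln n)^2)$ |
| Discrete Weibull, $\lceil E^\theta\rceil$ | $>1$ | $t^{1-\theta}$ | $k=o((\ln n)^{2\theta-2})$ |

The third column is obtained as follows.

* For the Weibull model, $L$ is constant. For the Logistic and Gumbel models, $\ln L(t)$ is equivalent to $-e^{-t}/t$ and $-e^{-t}/(2t)$, respectively.
* For the Half-Logistic, Gamma and Half-Normal models, $B(t)=t\phi'(t)-\theta$ is equivalent to $-(\ln2)/t$, $(1-\alpha)(\ln t)/t$ and $(\ln t)/(4t)$, respectively. The first follows from $H^\leftarrow(t)=\ln(2e^t-1)$, and the other two are given in [5]. In each case $t\Omega_0(t)\sim|B(t)|$.
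* For the discrete Weibull model, $0\le\ln L(t)\le t^{-\theta}$, and $\ln L$ jumps by $\ln(1+1/j)$ at $t=j^{1/\theta}$. Hence $\Omega_0(t)\sim t^{-\theta}$.

**Remark 3.** When $\theta>2$, the discrete Weibull model satisfies (4) with $B\equiv0$. It therefore has the representation (2) for all $p>0$ and all intermediate $k$, although it satisfies no uniform SOC.

**Remark 4.** Suppose that $X$ is unbounded and integer-valued, with $H^\leftarrow(t)=O(t)$. Each jump of $\phi$ at a large point $t$ then has size at least $1/(Ct)$, so the LFOC fails. By Corollary 1, $\bar\theta(k)$ is inconsistent along every regular sequence. This covers the Geometric and Poisson models.

It also covers $\lceil G_\alpha\rceil$ with $\alpha\ne1$. Here rounding changes $\ln L$ by $O(1/t)=o(B(t))$, so (1) still holds with the rate function of the Gamma model. Thus (2) is false under the pointwise SOC alone, and (4) is its exact replacement.

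## 4. Conclusions

For positive exponents, the local modulus $\Omega_b$ in (10) determines whether the generalized-means WTC-estimators are consistent, how fast they converge and whether they have the usual normal limit. This turns the representation of [7] into an equivalence. It extends that representation to non-smooth and discrete tails, and gives exact ranges for the number of top OS's.

For negative exponents we have obtained the normal and stable limits under a smoothness assumption. In that range the LFOC is neither necessary nor sufficient for consistency, and we do not have a characterization. All results concern IID samples, fixed exponents and deterministic sequences $k$.
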